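# Critical multipliers for open-pit mine scheduling with many resources and destinations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chicoisne, Espinoza, Goycoolea, Moreno and Rubio showed that the LP relaxation of open-pit scheduling, with one resource and one destination, can be solved without copying the mine for every time period. They proposed extending this to several resources and several destinations. We obtain both extensions in approximate form, and show that the exact versions are as hard as general linear programming.

Suppose the horizon splits into $J$ intervals, on each of which the capacity vectors are proportional and the profit vectors move monotonically along a line. Then the periods can be merged into $O(J\varepsilon^{-1/2}\log W)$ stages while losing at most a fraction $\varepsilon$ of the LP optimum. Here $W$ measures the spread of the period lengths and discount factors. The bound holds for any precedence graph, any number of resources and destinations, and profits of either sign. With constant capacities and a constant discount rate, $4\lceil\varepsilon^{-1/2}\rceil$ stages suffice for every horizon, and this order is optimal.

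For integer data, a constant discount rate, and capacities that are monotone in time, we obtain a feasible $(1-\varepsilon)$-optimal fractional schedule. For fixed $\varepsilon$ and a fixed number of resources, the running time is almost linear in the size of the mine *plus* the number of periods, up to logarithmic factors. Finally, every linear system with bounded variables reduces in linear time to the exact problem with two resources, or with one resource and two destinations.

**Keywords:** open pit mining, linear programming, maximum closure, time aggregation.

## 1 Introduction

An open-pit mine is planned on a block model. A block can be removed only after the blocks that cover it, and it is then sent to a destination such as a mill, a leach pad or a dump. Its profit depends on the destination and the date, and is negative for waste. Equipment and plants limit the work done in each period. The resulting integer program goes back to Johnson [12]. Its LP relaxation provides both an upper bound and a starting point for rounding heuristics.

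Consider $n$ blocks, $k$ resources, $T$ periods, and a set $\mathcal A$ of $m$ arcs, where $(a,b)\in\mathcal A$ means that $a$ precedes $b$. Let $\nu\ge n$ be the number of allowed block–destination pairs. The vector $y_t\in\mathbb R^\nu$ lists the fractions $y^d_{b,t}$ of each block $b$ sent to each destination $d$ in period $t$. Write $x_{b,t}=\sum_{s\le t}\sum_d y^d_{b,s}$, and define the set of *schedules*

$$
Y=\{y\ge0:\ x_{b,T}\le1\ \ \forall b,\quad x_{b,t}\le x_{a,t}\ \ \forall (a,b)\in\mathcal A,\ \forall t\}.
$$

Given profits $p_t\in\mathbb R^\nu$, a consumption matrix $Q\in\mathbb R_+^{k\times\nu}$ and positive capacities $c_t\in\mathbb R^k$, the relaxation is

$$
\mathrm{OPT}=\max\Big\{\sum_{t=1}^T p_t\cdot y_t:\ y\in Y,\quad Qy_t\le c_t\ \ \forall t\Big\}.\tag{1}
$$

As in [1], a predecessor may be sent to any destination. With one destination and discounted profits, (1) is the problem R-PIT-$k$ of Chicoisne et al. [4].

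The main theorem of [4] (Theorem 2.5 with Proposition 2.6) says that R-PIT-1 splits into single-period problems. All of these are solved by one family of nested pits, indexed by *critical multipliers*. The journal version gives the running time $O(mn\log n)$. Thus the horizon does not multiply the cost of working with the mine.

To our knowledge, no algorithm with this property and a $(1-\varepsilon)$ guarantee is known for several resources or destinations. The Lagrangian approach of Dagdelen and Johnson [6] and the algorithm of Bienstock and Zuckerberg [1], studied further by Muñoz et al. [16], work with the full time-indexed model. Combining Lagrangian relaxation with cutting planes [19] and recent flow algorithms [3, 20] takes about $kT$ closure computations, each on $T$ copies of the mine. General linear programming is now strongly polynomial, but with a very large exponent [15]. Li [14] gives nearly-linear LP solvers for precedence scheduling with a weighted completion time objective, whose terms are all nonnegative.

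Merging periods is an old remedy. Birge [2] gives error bounds for it, and Cullenbine et al. [5] use it within a mining heuristic. Fleischer and Skutella [9] and Fleischer and Sethuraman [8] obtain approximation schemes for flows over time by averaging over intervals, and we borrow that operation. The difficulty in mining is that the optimum may be a small difference between large revenues and large stripping costs. A small relative error in each discount factor need not give a small relative error in OPT.

In this paper we overcome this difficulty by showing that critical multipliers have a counterpart for any number of resources and destinations. We need one definition. A *regime* is an interval of periods on which

$$
c_t=\ell_t\,c,\qquad p_t=p^0+\delta_t\,p,
$$

for fixed vectors $c,p^0,p$, positive numbers $\ell_t$, and strictly decreasing numbers $\delta_t$. Its *spread* is

$$
\frac{\sum_t\ell_t}{\min_t\ell_t}\cdot\frac{\max_t\delta_t-\min_t\delta_t}{\min_t(\delta_t-\delta_{t+1})},
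$$

or $1$ if it has one period. We assume that the horizon is given as $J$ regimes, each of spread at most $W$, with $W\ge2$. This is always possible with $J=T$, and R-PIT-1 has $J=1$. An instance is *stationary* if $c_t=c$ and $p_t=p/(1+\alpha)^{t-1}$ for some $\alpha>0$. Our results are as follows.

1. *Critical multipliers.* In each regime, the profit rates of an optimal schedule are nonincreasing and interlace with multipliers obtained from the dual (Theorem 2.1). For one resource and one destination this gives back the theorem of [4].

2. *Few stages.* The horizon can be merged into at most $J(3+6\varepsilon^{-1/2}\ln W)$ stages while keeping $(1-\varepsilon)\mathrm{OPT}$. For stationary instances $4\lceil\varepsilon^{-1/2}\rceil$ stages suffice (Theorem 2.4). In the worst case $\Omega(J\varepsilon^{-1/2})$ are needed (Proposition 3.1).

3. *An algorithm.* For stationary instances with integer data, a feasible $(1-\varepsilon)$-optimal solution of (1) can be found in
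$$
k\,(m+k\nu)^{1+o(1)}\varepsilon^{-1-o(1)}+(k/\varepsilon)^{O(1)}+O(T)
$$
operations, up to logarithmic factors that do not involve $T$. If each capacity is only monotone in time, the bound becomes $(m+\nu)^{1+o(1)}(k/\varepsilon)^{O(1)}+O(kT)$, up to logarithmic factors (Corollary 2.7).

4. *The exact problem.* With two resources, or with one resource and two destinations, solving (1) exactly is as hard as solving arbitrary linear systems with bounded variables. This holds even for stationary instances whose precedence graph is a union of stars (Theorem 3.2).

Our algorithm is approximate, whereas that of [4] is exact, and the last result explains why. Section 2 develops the method and Section 3 proves the lower bounds.

## 2 Methodology

We use two standard facts. The first is that $Y$ is a closure polytope in different coordinates [1]. For each block, order the pairs $(t,d)$ by period, and replace the variables $y^d_{b,t}$ by their partial sums in this order. Every constraint of $Y$ then compares two partial sums, or bounds one by $0$ or $1$. Hence $Y$ has integral vertices, and linear optimization over $Y$ is a maximum closure problem with $\nu T$ nodes and at most $(m+\nu)T$ arcs. This in turn is a minimum cut problem [17].

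The second fact is LP duality:

$$
\mathrm{OPT}=\min_{\lambda\ge0}\Big[\sum_t\lambda_t\cdot c_t+\max_{y\in Y}\sum_t(p_t-Q^{\mathsf T}\lambda_t)\cdot y_t\Big].\tag{2}
$$

Fix an optimal schedule $y$ and optimal prices $\lambda$. Then $y$ attains the inner maximum, and $\lambda_t\cdot Qy_t=\lambda_t\cdot c_t$ for every $t$. Since $0\in Y$,

$$
\sum_t\lambda_t\cdot c_t\le\mathrm{OPT}.\tag{3}
$$

The left side of (3) is a sum of nonnegative terms. We will charge the loss from merging periods to this sum, which avoids the cancellation between revenues and costs.

### 2.1 Critical multipliers for any number of resources

Consider one regime and number its periods $1,\dots,H$. Define the *profit rate* $\pi_t$, the *capacity price* $\sigma_t\ge0$ and, for $t<H$, the *critical multiplier* $\mu_t$ by

$$
\pi_t=\frac{p\cdot y_t}{\ell_t},\qquad \sigma_t=\lambda_t\cdot c,\qquad \mu_t=\frac{\sigma_t-\sigma_{t+1}}{\delta_t-\delta_{t+1}}.
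$$

**Theorem 2.1.** *In every regime,*

$$
\pi_1\ge\mu_1\ge\pi_2\ge\mu_2\ge\dots\ge\mu_{H-1}\ge\pi_H.
$$

*If the regime ends the horizon and has $p^0=0$, then also $\delta_H\pi_H\ge\sigma_H$.*

*Proof.* Let $s$ and $t$ be adjacent periods of the regime, in either order. Move all of $y_t$ to period $s$. This replaces one cumulative vector $x_u$ by $x_{u-1}$ or $x_{u+1}$, so the new schedule lies in $Y$. It cannot have a larger inner objective in (2). The terms with $p^0$ cancel, and we obtain

$$
\delta_t\,p\cdot y_t-\lambda_t\cdot Qy_t\ \ge\ \delta_s\,p\cdot y_t-\lambda_s\cdot Qy_t.
$$

Complementary slackness gives $\lambda_t\cdot Qy_t=\ell_t\sigma_t$, and feasibility gives $\lambda_s\cdot Qy_t\le\ell_t\sigma_s$. Therefore

$$
\sigma_s-\sigma_t\ge(\delta_s-\delta_t)\pi_t.
$$

Taking $s=t+1$ gives $\mu_t\le\pi_t$. Taking $s=t-1$ gives $\mu_{t-1}\ge\pi_t$.

Deleting the extraction of the last period of the horizon also leaves a schedule in $Y$. This gives the final claim. $\square$

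To recover the theorem of [4], take one resource with consumption vector $q$, one destination, and $p_t=\delta_tp$ with $\delta_1>\dots>\delta_T>0$. Use $c=1$ and $\ell_t=c_t$. Put $\delta_{T+1}=0$ and $\mu_T=\sigma_T/\delta_T$. Theorem 2.1 gives $\mu_1\ge\dots\ge\mu_T\ge0$, and the inner objective of (2) becomes

$$
\sum_t(\delta_t-\delta_{t+1})\,(p-\mu_tq)\cdot x_t.
$$

The ultimate pit problems with weights $p-\mu_tq$ have nested optimal solutions [13], so each $x_t$ must be optimal for its own problem. If $\mu_t>0$, then $\sigma_1,\dots,\sigma_t>0$, and so $q\cdot x_t=c_1+\dots+c_t$. Hence $x_t$ solves the single-period problem with capacity $c_1+\dots+c_t$. This is the decomposition in [4].

### 2.2 Merging periods into stages

A *stage* is an interval $I$ of periods contained in one regime. Write $\ell(I)=\sum_{t\in I}\ell_t$. Given a partition of the horizon into stages, the *merged problem* is the instance of (1) with one period for each stage and with data

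$$
c_I=\sum_{t\in I}c_t,\qquad p_I=\sum_{t\in I}\frac{\ell_t}{\ell(I)}\,p_t.
$$

Any feasible solution $(y_I)$ of the merged problem expands to the schedule $\bar y_t=(\ell_t/\ell(I))\,y_I$, $t\in I$, which has the same value. This schedule is feasible for (1). Its capacity constraints hold by proportionality. Its precedence constraints hold because each cumulative vector is a convex combination of those at the two ends of the stage.

#### 2.2.1 The loss from merging

For a stage $I=[a,b]$, let $\bar\delta_I=\sum_{t\in I}\ell_t\delta_t/\ell(I)$, and define

$$
E(u)=\sum_{t=a}^u\ell_t(\delta_t-\bar\delta_I),\qquad u\in I.
$$

Note that $E(b)=0$.

**Proposition 2.2.** *The vectors $y_I=\sum_{t\in I}y_t$ are feasible for the merged problem. Compared with $y$, their loss in value on the stage $I=[a,b]$ is*

$$
\sum_{u=a}^{b-1}E(u)\,(\pi_u-\pi_{u+1}).
$$

*Moreover, $0\le E(u)\le\frac14\,\ell(I)(\delta_a-\delta_b)$.*

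*Proof.* Feasibility follows by summing the capacity constraints over each stage. The loss is

$$
\sum_{t\in I}(p_t-p_I)\cdot y_t=\sum_{t\in I}\ell_t(\delta_t-\bar\delta_I)\pi_t,
$$

and summation by parts gives the formula. For $u<b$, put $I'=[a,u]$ and $I''=[u+1,b]$. Then

$$
E(u)=\frac{\ell(I')\,\ell(I'')}{\ell(I)}\,(\bar\delta_{I'}-\bar\delta_{I''}),
$$

which gives both bounds. $\square$

Thus value is lost only where the profit rate drops inside a stage. The next proposition shows that large drops force large capacity prices. Within a regime, define

$$
P(u)=\sum_{s\le u}\ell_s(\delta_s-\delta_u),\qquad N(u)=\sum_{s\ge u}\ell_s(\delta_u-\delta_s).
$$

The function $P$ is increasing and $N$ is decreasing.

**Proposition 2.3.** *In every regime,*

$$
\sum_{u=1}^{H-1}\min\{P(u),N(u+1)\}\,(\pi_u-\pi_{u+1})\ \le\ \sum_{s=1}^H\lambda_s\cdot c_s.
$$

*Proof.* Write $\pi=\pi^+-\pi^-$ in terms of its positive and negative parts. By Theorem 2.1,

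$$
\pi_u-\pi_{u+1}=(\pi^+_u-\pi^+_{u+1})+(\pi^-_{u+1}-\pi^-_u)
$$

is a sum of two nonnegative terms. Bound the minimum by $P(u)$ on the first term and by $N(u+1)$ on the second. Exchanging the order of summation bounds the left side by $\sum_s\ell_s(\varphi_s+\psi_s)$, where

$$
\varphi_s=\sum_{u=s}^{H-1}(\delta_s-\delta_u)(\pi^+_u-\pi^+_{u+1}),\qquad
\psi_s=\sum_{u=1}^{s-1}(\delta_{u+1}-\delta_s)(\pi^-_{u+1}-\pi^-_u).
$$

It suffices to prove $\varphi_s+\psi_s\le\sigma_s$. Summation by parts gives

$$
\varphi_s\le\sum_{t=s}^{H-1}(\delta_t-\delta_{t+1})\pi^+_{t+1},\qquad
\psi_s\le\sum_{t=1}^{s-1}(\delta_t-\delta_{t+1})\pi^-_t.
$$

First, suppose $\pi_s\ge0$. Then $\psi_s=0$. Let $\tau\ge s$ be the last period with $\pi_\tau\ge0$. Since $\pi_{t+1}\le\mu_t$,

$$
\varphi_s\le\sum_{t=s}^{\tau-1}(\sigma_t-\sigma_{t+1})=\sigma_s-\sigma_\tau\le\sigma_s.
$$

Second, suppose $\pi_s<0$. Then $\varphi_s=0$. Let $\tau\le s$ be the first period with $\pi_\tau<0$. Since $-\pi_t\le-\mu_t$,

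$$
\psi_s\le\sum_{t=\tau}^{s-1}(\sigma_{t+1}-\sigma_t)=\sigma_s-\sigma_\tau\le\sigma_s.\qquad\square
$$

#### 2.2.2 Choosing the stages

The bound on $E(u)$ is a product of two quantities, both of which shrink with the stage. As in the classical piecewise linear approximation of convex functions [18], this leads to the rate $\varepsilon^{-1/2}$.

**Theorem 2.4.** *Let $0<\varepsilon<1$. There is a partition of the horizon into $L$ stages whose merged problem has value at least $(1-\varepsilon)\mathrm{OPT}$, where*

*(a) $L\le J(3+6\varepsilon^{-1/2}\ln W)$ in general;*

*(b) $L\le4\lceil\varepsilon^{-1/2}\rceil$ if the instance is stationary.*

*The partition depends only on $\varepsilon$ and on the numbers $\ell_t,\delta_t$ of each regime. It can be found in $O(T)$ operations.*

*Proof.* (a) Call a stage $I=[a,b]$ *admissible* if

$$
\ell(I)(\delta_a-\delta_b)\le4\varepsilon\min\{P(a),N(b)\}.
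$$

Single periods are admissible. In an admissible stage, $E(u)\le\varepsilon\min\{P(u),N(u+1)\}$ for $a\le u<b$. If all stages are admissible, then Propositions 2.2 and 2.3 and inequality (3) bound the total loss by

$$
\varepsilon\sum_{t=1}^T\lambda_t\cdot c_t\le\varepsilon\,\mathrm{OPT}.
$$

Scan each regime from left to right, extending the current stage while it stays admissible. To count the stages, put $\Lambda_u=\sum_{s\le u}\ell_s$ and $\Lambda'_u=\sum_{s\ge u}\ell_s$. We have

$$
P(u+1)-P(u)=\Lambda_u(\delta_u-\delta_{u+1}),\qquad N(u)-N(u+1)=\Lambda'_{u+1}(\delta_u-\delta_{u+1}).\tag{4}
$$

In particular, the scan takes linear time.

All but at most three stages $[a,b]$ of the regime satisfy $a\ge2$ and $b\le H-2$. For such a stage, we claim that one of the ratios

$$
\frac{\Lambda_{b+1}}{\Lambda_{a-1}},\qquad\frac{P(b+1)}{P(a)},\qquad\frac{\Lambda'_a}{\Lambda'_{b+2}},\qquad\frac{N(a)}{N(b+1)}
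$$

exceeds $1+2\sqrt\varepsilon$. Otherwise, the first two ratios and (4) give

$$
\ell([a,b+1])\le2\sqrt\varepsilon\,\Lambda_{a-1},\qquad \Lambda_{a-1}(\delta_a-\delta_{b+1})\le2\sqrt\varepsilon\,P(a).
$$

Hence $\ell([a,b+1])(\delta_a-\delta_{b+1})\le4\varepsilon P(a)$. In the same way, the last two ratios bound this product by $4\varepsilon N(b+1)$. Then $[a,b+1]$ is admissible, a contradiction.

All four ratios are at least $1$. Multiply them over the stages in question. The second and fourth products telescope, and are at most $P(H)/P(2)\le W$ and $N(1)/N(H-1)\le W$. In the first product each factor $\Lambda_{u+1}/\Lambda_u$ occurs at most twice, so that product is at most $W^2$. The same holds for the third. The number of these stages is therefore at most

$$
\frac{6\ln W}{\ln(1+2\sqrt\varepsilon)}\le6\varepsilon^{-1/2}\ln W.
$$

(b) Here $\ell_t=1$ and $p^0=0$, and Theorem 2.1 gives $\pi_T\ge0$. With $\Delta(u)=\sum_{t\le u}\delta_t$,

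$$
\mathrm{OPT}=\sum_t\delta_t\pi_t\ge\sum_{u=1}^{T-1}\Delta(u)(\pi_u-\pi_{u+1}).
$$

So it suffices that $E(u)\le\varepsilon\Delta(u)$ for all $u$. On a stage $[a,b]$, the number $E(u)$ is the height of $\Delta$ above its chord from $a-1$ to $b$. Also, $\Delta(u)$ is a constant multiple of $G(\rho u)$, where $G(s)=1-e^{-s}$ and $\rho=\ln(1+\alpha)$.

Let $M=\lceil\varepsilon^{-1/2}\rceil$. Cut $[0,1]$ into $M$ pieces by equal steps of $\sqrt s$, and cut $[1,\infty)$ into $M$ pieces by equal steps of $e^{-s/2}$. Let $[s',s'']$ lie in one piece, and let $s\in[s',s'']$. We claim that $G(s)$ exceeds the chord over $[s',s'']$ by at most $G(s)/M^2$.

In $[0,1]$ we have $|G''|\le1$ and $G(s)\ge s/2$. The excess is therefore at most

$$
\tfrac12(s-s')(s''-s)\le\tfrac s2\big(\sqrt{s''}-\sqrt{s'}\big)^2\le G(s)/M^2.
$$

In $[1,\infty)$, add the excess at $s$ to the nonnegative excess at $\tilde s=s'+s''-s$. By the arithmetic–geometric mean inequality, the sum is

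$$
e^{-s'}+e^{-s''}-e^{-s}-e^{-\tilde s}\le\big(e^{-s'/2}-e^{-s''/2}\big)^2\le\frac{1}{eM^2}\le\frac{G(s)}{M^2}.
$$

This proves the claim.

For each of the $2M-1$ positive cut points $s$, end a stage at $\lfloor s/\rho\rfloor$ and at $\lceil s/\rho\rceil$, whenever these lie in the horizon. This gives fewer than $4M$ stages. Each stage $[a,b]$ is either a single period or has $[\rho(a-1),\rho b]$ inside one piece. Hence $E(u)\le\varepsilon\Delta(u)$ throughout.

By concavity of $\Delta$, this condition passes from a stage to its subintervals. A greedy scan therefore uses no more stages than the partition just constructed. The condition can be written as

$$
\bar\delta_I\ge\max_{u\in I}\frac{(1-\varepsilon)\Delta(u)-\Delta(a-1)}{u-a+1},
$$

so each extension of a stage is tested in constant time. $\square$

### 2.3 Solving the merged problem

We count arithmetic operations on real numbers, including comparisons and square roots. An instance has *integer data bounded by $U\ge2$* if $Q$ and all $c_t$ have integer entries at most $U$, and one of the following holds:

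- every $p_t$ has integer entries of absolute value at most $U$;
- $p_t=\delta_tp$ for one such integer vector $p$ and real numbers $1=\delta_1\ge\dots\ge\delta_T>0$.

For such instances,

$$
\mathrm{OPT}=0\qquad\text{or}\qquad\frac1{nU}\le\mathrm{OPT}\le nU.\tag{5}
$$

The upper bound is immediate. For the lower bound, suppose $\mathrm{OPT}>0$. Then some integral schedule in $Y$ has positive value. In the first case that value is at least $1$. In the second case, summation by parts shows that $p\cdot(y_1+\dots+y_t)\ge1$ for some $t$. We move this extraction to period $1$ and discard the rest. In both cases, dividing the schedule by $nU$ makes it feasible.

We solve the merged problem by the standard combination of cutting planes and a restricted master problem. We use three published results.

- **Cutting planes** (Vaidya [19]). Given a cube of side $R$ in $\mathbb R^K$ and $0<r\le R/2$, the method generates $O(K\log(KR/r))$ points $\lambda^i$, using $K^{O(1)}$ operations for each. It receives a nonzero vector $v^i$ after each point. At the end, the part of the cube satisfying $v^i\cdot(\lambda-\lambda^i)\le0$ for all $i$ contains no cube of side $r$.
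- **Maximum flow** (van den Brand et al. [3]). With $e$ arcs and integer capacities at most $C$, a maximum flow is found deterministically in time $e^{1+o(1)}\log C$.
- **Packing** (Garg and Könemann [10]). A feasible $(1-\varepsilon)$-optimal solution of an explicit packing LP is found in a number of operations polynomial in its dimensions and $1/\varepsilon$.

**Proposition 2.5.** *Let $V$ be the value of a merged problem with $L$ stages, obtained from an instance with integer data bounded by $U$. Let $0<\varepsilon<1$, $\xi=\varepsilon/(6nU)$ and $\Gamma=\log(k\nu LU/\varepsilon)$. A feasible solution of value at least $\max\{0,(1-\varepsilon/3)(V-2\xi)\}$ can be found in*

$$
kL\,\Gamma^2\big((m+k\nu)L\big)^{1+o(1)}+(kL\Gamma/\varepsilon)^{O(1)}\tag{6}
$$

*operations.*

*Proof.* In this proof $Y$ is the set of schedules of the merged problem. Let $f$ be its objective. Normalize its $K=kL$ capacity constraints as $a(y)\le\mathbf 1$, so that $a(y)\ge0$ on $Y$. Put

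$$
F(y,\lambda)=f(y)+\lambda\cdot(\mathbf 1-a(y)).
$$

Run the cutting plane method on $[0,nU+1]^K$ with $r=\xi/K$. If $\lambda^i$ lies outside this cube, return the outer normal of a violated facet. This removes no point of the cube.

Otherwise, find $y^i\in Y$ that maximizes $F(\cdot,\lambda^i)$ to within $\xi$. To do so, round the weights of the closure problem to the nearest multiples of $\xi/(\nu L)$. After scaling they are integers with $O(\Gamma)$ bits, so one maximum flow computation suffices. By weak duality,

$$
F(y^i,\lambda^i)\ge V-\xi.
$$

Return $v^i=\mathbf 1-a(y^i)$. If $v^i=0$, then $y^i$ is feasible with value at least $V-\xi$, and we stop with the better of $y^i$ and $0$.

When the method ends, let $\hat V$ be the best value of a feasible point in the convex hull of $0$ and the schedules $y^i$. By duality, $\hat V=\min_{\lambda\ge0}\hat\Phi(\lambda)$, where

$$
\hat\Phi(\lambda)=\max\Big\{\mathbf 1\cdot\lambda,\ \max_iF(y^i,\lambda)\Big\}.
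$$

A minimizer $\hat\lambda$ satisfies $\mathbf 1\cdot\hat\lambda\le\hat V\le nU$. Thus $\hat\lambda+[0,r]^K$ lies in the initial cube. Some point $\lambda$ of this small cube must have been removed, so $v^i\cdot(\lambda-\lambda^i)>0$ for one of the computed schedules $y^i$. Then

$$
V-\xi\le F(y^i,\lambda^i)\le F(y^i,\lambda)\le F(y^i,\hat\lambda)+Kr\le\hat V+\xi.
$$

The third inequality uses $a(y^i)\ge0$ and $\lambda\ge\hat\lambda$. Hence $\hat V\ge V-2\xi$.

Discard the schedules with $f(y^i)\le0$. Then $\hat V$ is the value of the packing LP

$$
\max\Big\{\sum_i\theta_if(y^i):\ \sum_i\theta_i\,a(y^i)\le\mathbf 1,\ \ \sum_i\theta_i\le1,\ \ \theta\ge0\Big\}.
$$

Solve it to within a factor $1-\varepsilon/3$, and output $\sum_i\theta_iy^i$.

There are $O(K\Gamma)$ iterations. Each uses one flow computation on $O((m+\nu)L)$ arcs, and $O((k+\Gamma)\nu L)$ operations to form the rounded weights and $a(y^i)$. Adding the cost of the cutting plane updates and of the packing LP gives (6). $\square$

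### 2.4 Putting it all together

The algorithm has three steps.

1. Choose stages by Theorem 2.4, with accuracy $\varepsilon/3$.
2. Solve the merged problem by Proposition 2.5.
3. Output the stages and the vectors $y_I$. They describe the schedule $\bar y_t=(\ell_t/\ell(I))\,y_I$.

**Theorem 2.6.** *Consider an instance of (1) with integer data bounded by $U$, given as $J$ regimes of spread at most $W$. For $0<\varepsilon<1$, the algorithm returns a feasible schedule of value at least $(1-\varepsilon)\mathrm{OPT}$. It uses $O(T)$ operations plus the number in (6). Here $L=O(J\varepsilon^{-1/2}\log W)$ in general, and $L=O(\varepsilon^{-1/2})$ for stationary instances.*

*Proof.* The output is feasible and has nonnegative value, which settles the case $\mathrm{OPT}=0$. Otherwise (5) gives $2\xi\le(\varepsilon/3)\mathrm{OPT}$. The value is then at least $(1-\varepsilon/3)(1-2\varepsilon/3)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. Forming the merged problem takes $O(T+L(\nu+k))$ operations. $\square$

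Dividing the value of the output by $1-\varepsilon$ gives an upper bound for the integer scheduling problem. For the discounting used in [4], the parameters $J$ and $W$ can be removed in two common cases.

**Corollary 2.7.** *Let $p_t=p/(1+\alpha)^{t-1}$ with $\alpha>0$, and let $p$, $Q$ and all $c_t$ have integer entries of absolute value at most $U$. A feasible $(1-\varepsilon)$-optimal solution of (1) can be found within the following numbers of operations.*

*(a) If the capacities are constant, with $\Gamma_0=\log(k\nu U/\varepsilon)$:*

$$
k\,(m+k\nu)^{1+o(1)}\varepsilon^{-1-o(1)}\,\Gamma_0^2+(k\Gamma_0/\varepsilon)^{O(1)}+O(T).
$$

*(b) If the capacity of each resource is nondecreasing or nonincreasing in time, with $\Gamma_1=\log(k\nu TU/\varepsilon)$:*

$$
(m+\nu)^{1+o(1)}\,(k\Gamma_1/\varepsilon)^{O(1)}+O(kT).
$$

*Proof.* Part (a) is the stationary case of Theorem 2.6.

For (b), we may assume $\mathrm{OPT}>0$. First delete the periods whose discount factor is below $\varepsilon/(nU)^2$. This loses at most $\varepsilon/(nU)$, which is at most $\varepsilon\,\mathrm{OPT}$ by (5).

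Next round each capacity down to the sequence $u_0=1$, $u_{i+1}=\lceil(1+\varepsilon)u_i\rceil$. An integer capacity falls by a factor of at most $1+\varepsilon$. So does the optimum, because schedules can be scaled down.

By monotonicity, the rounded capacity vector changes $O(k\varepsilon^{-1}\log U)$ times. The intervals between changes are regimes of spread at most $T^2(nU)^2/\varepsilon$. Apply Theorem 2.6, and replace $\varepsilon$ by $\varepsilon/3$ throughout. $\square$

## 3 Lower Bounds and Hardness Results

### 3.1 The number of stages

Part (b) of Theorem 2.4 is optimal up to a constant, and part (a) up to the factor $\log W$. This holds even if the stages are chosen with full knowledge of the instance.

**Proposition 3.1.** *For all $L\ge J\ge1$ there is an instance with $J$ regimes, one resource and no precedences, in which every partition into at most $L$ stages loses at least a fraction $J^2/(192L^2)$ of OPT. For $J=1$ the instance is stationary.*

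*Proof.* Give each regime $H=2\lceil L/J\rceil$ periods of unit capacity, and its own $H$ blocks of unit weight. Block $b$ earns $\delta_t(H+1-b)$ in period $t$ of its regime and nothing elsewhere, where $\delta_t=(1-\frac1{2H})^{t-1}$. Consecutive discount factors differ by at least $1/(4H)$.

Before and after merging, it is optimal to extract the blocks of each regime in order. The profit rate then drops by $1$ in every period. By Proposition 2.2 and the formula for $E(u)$ in its proof, a stage of $l$ periods loses at least

$$
\sum_{i=1}^{l-1}\frac{i(l-i)}{l}\cdot\frac l2\cdot\frac1{4H}=\frac{l^3-l}{48H}.
$$

The stage lengths sum to $JH$ and have average at least $2$. Their cubes therefore sum to at least $4JH$, and the total loss is at least $J/16$. Finally, $\mathrm{OPT}\le JH(H+1)/2\le12L^2/J$. $\square$

### 3.2 Two resources, or two destinations

Consider a system

$$
Mz=h,\qquad0\le z\le1,\tag{7}
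$$

with $R$ rows and $C$ columns, scaled so that $|h_i|+\sum_j|M_{ij}|\le1$ for every row $i$. Its *size* is $R+C$ plus the number of nonzero entries of $M$. The decision version of any LP with bounded variables takes this form after adding slack variables and rescaling. The next result is analogous to those of Itai [11] and Ding et al. [7] for two-commodity flow.

**Theorem 3.2.** *Let $T=R+C+3$. Fix any discount factors $1=\delta_1>\dots>\delta_T>0$, and let $g$ be the minimum of $\delta_T$ and the differences $\delta_t-\delta_{t+1}$. In a number of operations linear in the size of (7), one can construct a number $V^*$ and an instance of (1) with $T$ periods, constant capacities, profits $\delta_tp$, and a precedence graph that is a union of stars. The instance may be chosen to have either*

*(a) two resources and one destination, or*

*(b) one resource and at most two destinations per block.*

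*If (7) is solvable, then $\mathrm{OPT}=V^*\le2T$. Conversely, for every feasible schedule, say of value $v$, the fractions of $C$ specified blocks extracted in period $1$ form a vector $z\in[0,1]^C$ with*

$$
\|Mz-h\|_\infty\le512\,T^2g^{-6}\,(V^*-v).\tag{8}
$$

*Proof.* **A nonnegative system.** Write $M=M^+-M^-$, and introduce variables $z'\in[0,1]^C$ and $z_0\in[0,1]$. Then (7) is equivalent to

$$
M^+z+M^-z'+(\mathbf 1-h-M^-\mathbf 1)z_0=\mathbf 1,\qquad z+z'=\mathbf 1,\qquad z_0=1.
$$

Call this system $A\zeta=\mathbf 1$, and index its rows by $t=2,\dots,T-1$. The matrix $A$ is nonnegative, has fewer than $2T$ columns, and has row sums at most $2$. The residual of the first group of equations is

$$
Mz-h+M^-(z+z'-\mathbf 1)+(\mathbf 1-h-M^-\mathbf 1)(z_0-1).
$$

It follows that

$$
\|Mz-h\|_\infty\le2\|A\zeta-\mathbf 1\|_1.\tag{9}
$$

**The instance.** Put

$$
e_t=\delta_t-\delta_T,\qquad\omega=\frac{g^4}{16T},\qquad\eta=\frac{\omega}{2T},\qquad w_j=\eta\sum_tA_{tj}e_t^2\le\omega.
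$$

The first resource is ore tonnage, with capacity $1$. In case (a), the second resource is ore plus waste tonnage, with capacity $2$. An *ore block of size $a$ and target $t$* has ore tonnage $a$ and profit $2e_ta$. There are three kinds of blocks.

- *Fillers.* There is an ore block of size $1$ and target $1$. For each row $t$ there is an ore block of size $1-\eta$ and target $t$, which in case (a) also contains one unit of waste.
- *Leaves.* For each nonzero entry $A_{tj}$ there is an ore block of size $\eta A_{tj}$ and target $t$. The total size of the leaves is at most $\omega$.
- *Roots.* For each column $j$ there is a block that precedes the leaves of that column.
  - In case (a), it has no ore, waste $1/(2T)$ and profit $-w_j/e_1$.
  - In case (b), its first destination uses no capacity and has profit $\omega/g$. Its second destination uses $1/(4T)$ and has profit $(\omega/g+w_j)/\delta_T$.

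**Prices.** Let $\kappa_t=g^2/4$ in case (a) when $2\le t\le T-1$, and let $\kappa_t=0$ otherwise. Price the first resource at $e_t^2-\kappa_t$ and the second at $\kappa_t$. In effect, ore costs $e_t^2$ per unit and waste costs $\kappa_t$. All prices are nonnegative, and they vanish in period $T$. For $t<T$ the price of the first resource is at least $3g^2/4$.

The *reduced profit* of a block is its discounted profit minus these charges. For an ore block of size $a$ and target $t$ that is extracted in period $s$, it equals

$$
a\big(2e_t\delta_T+e_t^2-(e_t-e_s)^2\big),\tag{10}
$$

apart from any waste charge. This is largest at $s=t$. Any other choice, including no extraction, lowers it by at least $ag^2$.

The *reference schedule* extracts every ore block at its target and every root in period $1$, using the first destination. It need not satisfy the capacities. Let $V^*$ be its reduced profit plus the priced value of all capacities. Let $\operatorname{loss}(y)$ be its reduced profit minus that of $y$. A feasible schedule $y$ of value $v$ then satisfies

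$$
V^*-v=\operatorname{loss}(y)+(\text{priced value of unused capacity}).\tag{11}
$$

Each star has a second placement of zero loss, which we call *late*. In it the whole star is extracted in period $T$, with the root using its second destination in case (b). The root gains exactly $w_j$, and by (10) the leaves lose exactly $w_j$.

**From a solution to a schedule.** Suppose $A\zeta=\mathbf 1$. Keep the fillers at their targets. For star $j$, combine the reference and late placements with weights $\zeta_j$ and $1-\zeta_j$.

The first resource is then used exactly to capacity in periods $1,\dots,T-1$, and its use in period $T$ is at most $\omega+\frac12\le1$. In case (a), the second resource is used exactly to capacity in periods $2,\dots,T-1$, and within capacity in periods $1$ and $T$. So the schedule is feasible, and by (11) its value is $V^*$. Summing the positive block profits gives $V^*\le2T$.

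**From a schedule to a solution.** For $y\in Y$, let $\zeta_j$ be the fraction of root $j$ extracted in period $1$. Let $o_t$ be the use of the first resource in period $t$. We claim that

$$
\operatorname{loss}(y)\ge\frac{g^2}{8}\sum_{t=2}^{T-1}\big|o_t-(1-\eta)-\eta(A\zeta)_t\big|.\tag{12}
$$

The left side is affine in $y$ and the right side is convex, so it suffices to consider integral schedules. By the triangle inequality, we may treat each filler and each star separately.

A filler at its target contributes nothing to either side. A misplaced filler contributes at most $2$ to the sum, and loses at least $(1-\eta)g^2-g^2/4\ge g^2/4$.

For a star there are four cases.

1. *The root is placed as in the reference schedule.* A misplaced leaf of size $a$ contributes at most $2a$ and loses at least $ag^2$.

2. *The root is placed as in the late placement, or is not extracted.* The star contributes nothing to the sum. Its loss is nonnegative, since the leaves have positive reduced profit in period $T$ and the late placement has nonnegative reduced profit. In case (a), the last fact follows from $w_j/e_1\le\eta\sum_tA_{tj}e_t$.

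3. *In case (b), the root uses its second destination before period $T$.* Its reduced profit is at most $2\omega/g^2-g^2/(4T)=-g^2/(8T)$. So the star loses at least $\omega+g^2/(8T)$, and it contributes at most $2\omega+1/(4T)$.

4. *The root is placed in any other way.* The star contributes at most $2\omega$. In case (a) it loses at least $g^2/(8T)-w_j\ge\omega$. In case (b) it loses at least $(\omega/g)(1-\delta_2)\ge\omega$.

This proves (12). For a feasible schedule, (11) and (12) give

$$
V^*-v\ge\frac{g^2}8\sum_{t=2}^{T-1}\Big(\big|o_t-(1-\eta)-\eta(A\zeta)_t\big|+|1-o_t|\Big)\ge\frac{g^2\eta}{8}\,\|A\zeta-\mathbf 1\|_1.
$$

Since $g^2\eta/8=g^6/(256T^2)$, inequality (9) yields (8). $\square$

In particular, (7) is solvable if and only if $\mathrm{OPT}=V^*$. Geometric discount factors make the instance stationary. An exact $O(mn\log n)$ algorithm for R-PIT-2 would therefore decide every system (7) of size $S$ in $O(S^2\log S)$ operations.

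The reduction also applies to approximation. With discount rate $1/T$, or with $\delta_t=(T+1-t)/T$, we have $g=\Omega(1/T)$. If (7) is solvable, a $(1-\varepsilon)$-optimal schedule then has residual $O(T^9\varepsilon)$. Hence an algorithm using $(m+\nu+T)^{1+o(1)}\varepsilon^{-o(1)}$ operations on these instances would solve general systems (7) to any inverse-polynomial accuracy in almost-linear time. We know of no algorithm for (7) with either guarantee.

## 4 Final Remarks

The theorem of [4] has two useful features: it is exact, and it avoids one copy of the mine per period. With several resources and destinations, the second feature survives at any fixed accuracy when there are few regimes of moderate spread, or a constant discount rate and monotone capacities. Keeping the first as well would give an equally fast algorithm for general linear programming.

These are worst-case results about the LP relaxation, and we report no computations. With fifteen or twenty yearly periods there is little to merge. The gain arises when the horizon is long or finely divided. The model has upper capacities only, and minimum production requirements would invalidate inequality (3).

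Two questions remain open. The first is whether the number of regimes can be removed from the running time when the ratios between capacities oscillate. The second is the best dependence on $\varepsilon$ in Corollary 2.7.
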